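# Stochastic Multiplicity Automata Have Short Certified Approximations if and only if NP = coNP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear-algebraic methods for learning distributions over words output multiplicity automata (MA), and it is undecidable whether an MA defines a distribution. We ask whether some class of MA that are stochastic by construction can at least approximate all stochastic MA. We first show that the known obstructions are confined to a null set: almost every stochastic MA is equivalent to a probabilistic automaton. Our main result is that a verifiable class giving approximations of polynomial size exists if and only if NP = coNP. This holds even if a total variation error of 0.99 is allowed. Unless coNP has proofs of subexponential size, every verifiable class needs size $2^{n^{\Omega(1)}}$ on some targets of size $n$.

**Topics:** grammatical inference, stochastic languages, multiplicity automata, probabilistic automata, proof complexity.

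## 1 Introduction

Probabilistic automata (PFA) and multiplicity automata (MA) both describe *stochastic languages*, that is, probability distributions over words. The weights of an MA may be negative, which makes MA accessible to linear algebra. They are exactly learnable with queries [2], and they can be estimated from samples [3, 4]. But an estimated MA may give negative values to some words [5]. Denis and Esposito [1] proved that it is undecidable whether an MA is stochastic, and that no recursively enumerable class of stochastic MA generates all their languages. They suggested that MA are unsuitable for learning from stochastic data.

Several models have since been proposed which are stochastic by construction and can be rewritten as MA of polynomial size. They include norm-observable operator models [6], quadratic weighted automata [7], hidden quantum Markov models [8], and Born machines and locally purified states [9]. The results of [1] show that none of them represents every stochastic MA exactly. However, a learner who works from a sample only needs an approximation. So the question behind [1] remains: *is there a class of MA, stochastic for a verifiable reason, which approximates every stochastic MA with polynomial overhead?*

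We first show that the exact results do not settle this question, since they concern a null set. Almost every stochastic MA is equivalent to a PFA, and nonnegativity is decidable for almost every MA (Section 3).

We then answer the question: **such a class exists if and only if NP = coNP** (Section 4). The lower bound holds for every verification method and every fixed error smaller than 1. It is exponential under the corresponding hypothesis on coNP. It therefore applies to the models above and to any later model that can be rewritten efficiently as an MA. It also applies to every polynomial-time learner whose output is always a stochastic MA, whatever data or queries it uses.

Earlier lower bounds concern exact representation or one particular model. Exact separations from the quantum models are proved in [9, 10, 11]. Positivity of matrix product operators is NP-hard to test at a given length [12]. Finding an approximating Born machine is NP-hard for targets given by arbitrary efficiently computable densities [13]. On the positive side, distributions of low rank are learnable in polynomial time from conditional queries [14, 15]. The hypothesis of [15] is a nonlinear sampling procedure. By our theorem, it cannot be replaced by an MA that is stochastic by construction, unless NP = coNP.

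Section 3 uses the classical description of positive realizations by invariant polyhedral cones [16, 17]; for one letter, see also [18]. The form of our main theorem follows Cook and Reckhow [19]. Reducing a low-rank matrix to a low-degree polynomial is an idea from communication complexity [20, 21], and small semidefinite factorizations are turned into sum-of-squares proofs in [22]. Auerbach bases were applied to matrix product operators in [23]. The new ingredient is a random phase whose first two harmonics can be carried by a small MA, while its higher harmonics cannot be carried even by an exponentially larger one (Proposition 3).

## 2 Preliminaries

### 2.1 Multiplicity Automata and Stochastic Languages

Let $\Sigma=\{0,1\}$. Section 3 holds without change over any finite alphabet.

An *MA* with $n$ states is a triple $A=(\iota,(M_x)_{x\in\Sigma},\tau)$, where $\iota$ is a row vector, $\tau$ is a column vector and the $M_x$ are real $n\times n$ matrices. For $w=x_1\cdots x_l$, let $M_w=M_{x_1}\cdots M_{x_l}$ and $P_A(w)=\iota M_w\tau$. We call $A$ *stochastic* if $P_A\ge0$ and $\sum_wP_A(w)=1$. A *PFA* is a trimmed MA with nonnegative parameters such that $\sum_q\iota(q)=1$ and $\tau(q)+\sum_{x,q'}M_x(q,q')=1$ for each state $q$. An MA is *acyclic* if its nonzero transitions form no cycle.

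Let $\mathrm{MA}_{\mathcal S}[\mathbb Q]$ be the set of stochastic MA with rational parameters. The size $|A|$ is the length of the binary encoding of $A$, which is at least its number of states. The mean length is $\ell(A)=\sum_w|w|P_A(w)$. The distance between two stochastic languages is
$$d(P,Q)=\tfrac12\|P-Q\|_1=1-\sum_w\min(P(w),Q(w)).$$

### 2.2 Certified Approximation

**Definition 1**
A *verifier* is a polynomial-time algorithm $\mathcal V$ which reads an MA $B$ and a string $\xi$, and accepts only if $B\in\mathrm{MA}_{\mathcal S}[\mathbb Q]$. For a stochastic language $P$, let
$$\mathrm{cost}_{\mathcal V}(P,\epsilon)=\inf\{|B|+|\xi| : \mathcal V\text{ accepts }(B,\xi)\text{ and }d(P,P_B)\le\epsilon\}.$$

Any family of models which are stochastic by construction, and can be translated into MA in polynomial time, defines a verifier: the certificate $\xi$ is the model itself. So does any proof system for showing that an MA is stochastic. The cost does not count the time needed to find $B$ or $\xi$.

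**Definition 2**
A *learner* is a randomized algorithm which receives a bound $n$ on the size of the target, interacts with a source of information, and stops within time polynomial in $n$. It is *safe* if all its outputs belong to $\mathrm{MA}_{\mathcal S}[\mathbb Q]$, whatever the answers and the coin tosses.

### 2.3 Tools from Analysis

Expectations over finite sets are uniform unless stated otherwise. We write $\mathbf i=\sqrt{-1}$. We use the following classical facts.

- *Markov and Bernstein inequalities* [24]. A complex polynomial $q$ of degree at most $h$ satisfies $\|q'\|_\infty\le(h^2/W)\|q\|_\infty$ on $[-W,W]$. A trigonometric polynomial of degree at most $h$ satisfies $\|q'\|_\infty\le h\|q\|_\infty$.
- *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector $f$ has modulus at most $\|f\|$.
- *Hahn–Banach theorem.* Let $\rho$ be positive weights on a finite set. Suppose that a linear form on a space of complex functions is bounded by $\nu\sum\rho|f|$. Then it equals $f\mapsto\sum\rho f\chi$ for some $\chi$ with $|\chi|\le\nu$.
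- *Fourier analysis.* For $h:\mathbb F_2^m\to\mathbb C$, let $\hat h(I)=\mathbb E\,h(x)(-1)^{\sum_{i\in I}x_i}$ and
$$U(h)=\sum_I|\hat h(I)|^4=\mathbb E_{x,y,z}\,h(x)\overline{h(y)}h(z)\overline{h(x+y+z)}.$$

The matrix $(h(x+y))_{x,y}$ has operator norm $2^m\max|\hat h|$. The trace norm of a matrix $F$ is at most $\sqrt{\operatorname{rank}F}$ times its Frobenius norm. Hence
$$|\mathbb E_{x,y}F(x,y)h(x+y)|\le\sqrt{\operatorname{rank}F}\cdot\max|F|\cdot U(h)^{1/4}.\tag{1}$$

## 3 Almost every stochastic MA is equivalent to a PFA

Identify the MA with $n$ states with the points of a Euclidean space. Let $\mathcal N$ be the closed set of those $A$ for which $P_A\ge0$. We call $A$ *robust* if it is an interior point of $\mathcal N$.

**Proposition 1**
*An MA is robust iff there are finitely many rational vectors $v_i$ such that $\iota v_i>0$ for all $i$, and such that $\tau$ and all $M_xv_i$ lie in the interior of the convex cone generated by the $v_i$. A robust stochastic MA is equivalent to a PFA.*

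**Proof.** The condition is open and implies $P_A\ge0$, so it implies robustness.

Conversely, let $A$ be robust. For $\eta>0$ put $M'_x=M_x-\eta\,\tau\iota$. Choose $\eta$ so small that $(\iota',(M'_x),\tau')\in\mathcal N$ whenever $\|\iota'-\iota\|\le\eta$ and $\|\tau'-\tau\|\le\eta$. Let $K$ be the closed convex cone generated by all the vectors $M'_w\tau'$. It is stable under each $M'_x$, it has $\tau$ in its interior, and $\iota v\ge\eta\|v\|$ for $v\in K$. Thus $K_1=\{v\in K:\iota v=1\}$ is compact.

For $v\in K_1$, the vector $M_xv=M'_xv+\eta\tau$ is interior to $K$. So $\{\tau\}\cup\bigcup_xM_xK_1$ is a compact subset of the interior of $K$. It lies in the interior of the convex hull of finitely many rational interior points $v_i$ of $K$. Each $v_i$ is a positive multiple of a point of $K_1$, so these vectors satisfy the condition.

Let $V$ be the matrix with columns $v_i$. We can write $M_xV=V\Phi_x$ and $\tau=V\tau_0$ with $\Phi_x,\tau_0\ge0$. Then $(\iota V,(\Phi_x),\tau_0)$ computes $P_A$ with nonnegative parameters. Suppose that $A$ is stochastic, and trim this automaton. The total weight $h(q)$ of the words generated from a state $q$ is then positive and finite. Conjugation by the diagonal matrix with entries $h(q)$ gives a PFA. □

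**Proposition 2**
*The points of $\mathcal N$ which are not robust form a Lebesgue null set.*

**Proof.** Call $A$ *reduced* if the vectors $M_w\tau$ span $\mathbb R^n$ and the vectors $\iota M_w$ span its dual. At any other point, the nonzero polynomial $\det(\iota M_0^{i+j}\tau)_{0\le i,j<n}$ vanishes. So almost every MA is reduced.

Let $A\in\mathcal N$ be reduced, and let $K$ be the closed convex cone generated by the $M_w\tau$. It has an interior point $v$. The forms $\iota M_w$ are nonnegative on $K$, so the sum $f$ of $n$ independent ones is positive on $K\setminus\{0\}$. Consider
$$\mathcal C=\{(\iota',(M'_x),\tau') : \iota'\ge0\text{ on }K,\ M'_xK\subseteq K\text{ for all }x,\ \tau'\in K\}.$$
This set is convex, contains $A$, and is contained in $\mathcal N$. It has $(f,(vf)_{x\in\Sigma},v)$ as an interior point. Therefore its interior, which consists of robust MA, fills at least a fixed positive fraction of each small ball around $A$.

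So no reduced MA is a density point of the closed set of non-robust points of $\mathcal N$. By the Lebesgue density theorem, this set is null. □

The equation $\sum_wP_A(w)=1$ only fixes the scale of $\iota$. We therefore call a set of stochastic MA *negligible* if the multiples $(c\iota,(M_x),\tau)$, $c>0$, of its elements form a null set. The set of all stochastic MA is not negligible, since its multiples include every MA with small positive parameters.

**Theorem 1**
*Outside a negligible set, every stochastic MA with $n$ states is robust and equivalent to a PFA. Moreover, there is an algorithm which reads approximations of the parameters of an MA $A$, halts for almost every $A$, and, when it halts, tells correctly whether $P_A\ge0$.*

**Proof.** Robustness is invariant under positive scaling of $\iota$, so the first claim follows from Propositions 1 and 2. The algorithm searches in parallel for a word of negative value and for vectors as in Proposition 1. Each of these is confirmed by finitely many strict inequalities, hence at finite precision. By Proposition 2, one of the two searches succeeds for almost every $A$. □

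## 4 Short certified approximations exist if and only if NP = coNP

It would not be enough to show that nonnegativity is hard to test. In the usual reductions, a solution of the hard instance affects a set of words of tiny mass, and an approximation is free to ignore that set. We must force the approximation to be faithful there too.

We shall encode a graph in a polynomial $G$ of degree 2 on a torus, which is positive iff the graph has no large cut. Each word $w$ defines a point $z(w)$ of the torus, and the target is proportional to $p(w)G(z(w))$. Under any stochastic MA of moderate size, the law of $z(w)$ on typical words has almost no harmonics of degree 3 or more in the relevant range. An approximation therefore behaves like a polynomial of degree 2. It is close to $G$ on average, hence everywhere, and its nonnegativity proves that there is no large cut.

### 4.1 A phase whose higher harmonics cannot be carried

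In this subsection $H$ is an integer larger than a suitable absolute constant, and
$$r=H^3,\qquad W=H^{50},\qquad m=16W^2,\qquad T=H^2W^5 .$$
For real $a$, let
$$\sigma(a)=\frac{a+\mathbf ir}{a-\mathbf ir},\qquad c(a)=(1+a^2/r^2)^2 .$$
For $|j|\le2$ we have $c(a)\sigma(a)^j=r^{-4}(a+\mathbf ir)^{2+j}(a-\mathbf ir)^{2-j}$. These five functions form a basis of the polynomials of degree at most 4. We call *nodes* the integers $a$ with $|a|\le r^2$.

**Lemma 1**
*There are rational weights $\omega_a\ge0$ on the nodes, with sum 1 and with $H^{O(1)}$ bits, such that $\sum_a\omega_a\sigma(a)^j=0$ for $1\le|j|\le2H$.*

**Proof.** The argument of $\sigma(a)$ moves monotonically around the circle with speed at most $2/r$. The points $\sigma(\pm r^2)$ are within angle $2/r$ of 1. So every point of the circle is within angle $2/r$ of $\sigma(a)$ for some node $a$.

Suppose that no real solution exists. By separation, some real trigonometric polynomial $q$ of degree at most $2H$ and mean zero is positive at all these points. Normalize it by $\|q\|_\infty=1$. Bernstein's inequality gives $q\ge-4/H^2$ everywhere, so $\max q=1$. The positive part of $q$ then has integral at least $1/(2H)$, while its negative part has integral at most $8\pi/H^2$. This is a contradiction.

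The constraints form a rational linear system of size $H^{O(1)}$, so a basic feasible solution has the required size. □

For $x\in\mathbb F_2^m$, let $Z(x)=\frac14\sum_i(-1)^{x_i}$. It is an integer iff $x$ has even weight. For uniform $x$ we have $\mathbb EZ^2=W^2$ and $\mathbb EZ^4\le3W^4$, so $\mathbb E\,c(Z)\le W^4$. Let $\rho(a)=\Pr(Z=a)$. By Stirling's formula, there is a rational absolute constant $c_0>0$ such that $\rho(a)\ge c_0/W$ for all integers $|a|\le W$. Define
$$\psi(a)=\frac{c_0\,\omega_a}{W\rho(a)c(a)}$$
on the nodes, and $\psi=0$ elsewhere. Then $0\le\psi\le c\psi\le1$ and $\mathbb E\,(c\psi)(Z)=c_0/W$.

**Lemma 2**
*For $3\le|j|\le H$, we can write $\psi(Z)\sigma(Z)^j=\varphi_j+h_j$ on $\mathbb F_2^m$, where $|\varphi_j|\le1/(4T)$, $|h_j|\le2$ and $U(h_j)\le16W^{-H}$.*

**Proof.** Let $q$ be a polynomial of degree at most $H$, and let $\|q\|$ be its maximum modulus on $[-W,W]$. We have
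$$\mathbb E\,(q\psi\sigma^j)(Z)=\frac{c_0}W\sum_a\omega_a\sigma(a)^j\,\frac{q(a)}{c(a)}.$$
Let $q_0$ be the Taylor polynomial of order 4 of $q$ at 0. Then $\sigma^jq_0/c$ is a linear combination of $\sigma^{j-2},\dots,\sigma^{j+2}$, so it contributes 0 by Lemma 1. By Markov's inequality, $|q-q_0|\le r^{10}(H^2/W)^5\|q\|$ on the nodes. As $c\ge1$,
$$|\mathbb E\,(q\psi\sigma^j)(Z)|\le\frac{c_0}W\cdot\frac{H^{40}}{W^5}\,\|q\|.$$

By Markov's inequality again, $|q|\ge\|q\|/2$ on a subinterval of $[-W,W]$ of length $W/(2H^2)$. This subinterval contains at least $W/(4H^2)$ integers, so
$$\sum_{a\in\mathbb Z}\rho(a)|q(a)|\ge\frac{c_0}W\cdot\frac W{8H^2}\,\|q\|.$$
The ratio of the two bounds is $8H^{42}/W^6\le1/(4T)$.

By the Hahn–Banach theorem, there is a function $\varphi_j$ of $Z$ such that $h_j=\psi(Z)\sigma(Z)^j-\varphi_j$ satisfies $\mathbb E\,h_j\,q(Z)=0$ for all such $q$. This function is bounded by $1/(4T)$ and vanishes when $Z\notin\mathbb Z$. Clearly $|h_j|\le2$.

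The function $h_j$ is symmetric, and the symmetrization of the character indexed by $I$ is a polynomial of degree $|I|$ in $Z$. Hence $\hat h_j(I)=0$ for $|I|\le H$. As $h_j$ is supported on vectors of even weight, complementary sets have equal coefficients. So $\hat h_j(I)=0$ also for $|I|\ge m-H$. For the other sets, symmetry and Parseval's identity give $|\hat h_j(I)|^2\le4/\binom mH\le4W^{-H}$. A second use of Parseval's identity bounds $U(h_j)$. □

Let $1\le k\le H$ and $t=20k+\lceil65\log_2W\rceil$. Note that $2^t\le W^H$. A *step* is a word $u=xy$ with $x,y\in\Sigma^t$.

**Proposition 3**
*On the set of steps, there are a rational probability distribution $p$, a function $\sigma$ with values of modulus 1 in $\mathbb Q(\mathbf i)$, and a function $\psi$ with values in $[0,1]\cap\mathbb Q$, with the following properties.*

*(a) Their values have $H^{O(1)}$ bits. For $|j|\le2$, the function $p\sigma^j$ is computed by an acyclic MA over $\mathbb Q(\mathbf i)$ of size $H^{O(1)}$.*

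*(b) Under $p$, each half of a step is uniform. Moreover, $\sum_up(u)\psi(u)\ge H/T$.*

*(c) Consider any MA with at most $2^k$ states. There is a set $S\subseteq\Sigma^t$, omitting at most a fraction $1/(HT)$ of $\Sigma^t$, such that for each $3\le|j|\le H$ its matrices satisfy*
$$\sum_{u\in SS}\psi(u)\sigma(u)^jM_u=\sum_{u\in\Sigma^{2t}}\chi_j(u)M_u\qquad\text{for some }\chi_j\text{ with }|\chi_j|\le\frac1{2T}.$$

**Proof.** Identify $\Sigma^t$ with $\mathbb F_2^t$.

1. We choose a linear map $L:\mathbb F_2^t\to\mathbb F_2^m$ such that
$$\bar c:=\mathbb E_x\,c(Z(Lx))\le8W^4,\qquad\mathbb E_x\,(c\psi)(Z(Lx))\ge\frac{c_0}{2W},\qquad U(h_j\circ L)\le2^{-20k}W^{-64}$$
for all $3\le|j|\le H$. It suffices to show that a uniformly random $L$ violates each of the three conditions with probability at most $1/4$. The vectors $Lx$, $x\ne0$, are uniform and pairwise independent.

   - The mean of $\bar c$ is at most $W^4+2^{-t}c(m/4)\le2W^4$. This gives the first condition.
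   - The second quantity has mean at least $(1-2^{-t})c_0/W$ and variance at most $2^{-t}$. Chebyshev's inequality gives the second condition.
   - Three uniform vectors of $\mathbb F_2^t$ are linearly dependent with probability at most $7\cdot2^{-t}$. Otherwise their images are independent and uniform. So the mean of $U(h_j\circ L)$ is at most $U(h_j)+112\cdot2^{-t}\le128\cdot2^{-t}$. With probability at least $3/4$, the sum over $j$ is at most $1024H2^{-t}\le2^{-20k}W^{-64}$.

2. For a step $u=xy$, let $a(u)=Z(L(x+y))$ and
$$p(u)=\frac{c(a(u))}{4^t\,\bar c},\qquad\sigma(u)=\sigma(a(u)),\qquad\psi(u)=\psi(a(u)).$$
Since $p$ depends only on $x+y$, each half is uniform. Also $\sum p\psi\ge c_0/(16W^5)\ge H/T$. This proves (b).

3. The function $a(u)$ is a linear combination of $m$ characters of $\mathbb F_2^{2t}$. For $|j|\le2$, the function $p\sigma^j$ is a polynomial of degree 4 in $a(u)$, hence a combination of at most $(m+1)^4$ characters. A character is computed by a chain of $2t+1$ states with weights $\pm1$. All numbers involved have $H^{O(1)}$ bits. This proves (a).

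4. Let $R=2^k$. Let $X$ be the complex space spanned by the entries of $x\mapsto M_x$, $x\in\Sigma^t$, with the norm $\mathbb E|f|$. Its dimension is at most $R^2$. Let $\mu$ be the sum of the moduli of the functions in an Auerbach basis. Then $\mathbb E\mu\le R^2$, and $|f(x)|\le\mu(x)\,\mathbb E|f|$ for $f\in X$. The set $S=\{x:\mu(x)\le R^2HT\}$ has the required size.

5. Let $F(x,y)$ be any complex linear combination of the entries of $M_{xy}$. Its rows and columns belong to $X$. So its rank is at most $R^2$, and
$$|F(x,y)|\le\mu(x)\,\mathbb E_{x'}|F(x',y)|\le\mu(x)\mu(y)\,\mathbb E|F|.$$
Let $F'=F\cdot1_{S\times S}$, which also has rank at most $R^2$. By (1),
$$|\mathbb E\,F'(x,y)\,h_j(L(x+y))|\le R\,(R^2HT)^2\,R^{-5}W^{-16}\,\mathbb E|F|\le\frac{\mathbb E|F|}{4T},$$
because $H^2T^3=H^8W^{15}\le W^{16}/4$. The term $\varphi_j$ also contributes at most $\mathbb E|F|/(4T)$.

   So the form $F\mapsto\mathbb E\,F'\psi\sigma^j$ is bounded by $\mathbb E|F|/(2T)$. By the Hahn–Banach theorem it equals $F\mapsto\mathbb E\,F\chi_j$ with $|\chi_j|\le1/(2T)$. Applying this identity to each entry of $M_{xy}$ proves (c). □

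### 4.2 From graphs to stochastic languages

An instance of MAX-CUT is a graph with vertices $1,\dots,N$ and edge set $E$, together with an integer $1\le\lambda\le|E|$. It is *negative* if every cut has fewer than $\lambda$ edges. The negative instances form a coNP-complete set [25]. We take $N$ large and $1\le k\le N$, and we use Proposition 3 with $H=N^{15}$.

For $z\in\mathbb C^N$ with all $|z_i|=1$, let
$$G(z)=\lambda-\frac12-\sum_{\{i,i'\}\in E}\frac{1-\operatorname{Re}z_i\operatorname{Re}z_{i'}}2=\sum_{\kappa\in\mathbb Z^N}G_\kappa z^\kappa .$$
The exponents that occur have coordinates in $\{-1,0,1\}$ and satisfy $\|\kappa\|_1\le2$. We have $G_{-\kappa}=G_\kappa$ and $G\le N^2/2$. The function $G$ is affine in each $\operatorname{Re}z_i$, so its minimum is attained on $\{-1,1\}^N$. For a negative instance we thus have $G\ge1/2$, and its mean satisfies $G_0\ge1/2$.

Let $b_1,\dots,b_D$ list the nonzero vectors of $\{-1,0,1\}^N$ with at most three nonzero coordinates. Note that $D\le2N^3$. We group letters as follows.

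- A *block* is a concatenation of $T$ steps.
- A *stage* $v$ consists of two letters, read as a number $e\in\{0,1,2,3\}$, followed by $N^4$ blocks. We put $p(v)=\frac14\prod p(u)$ and $\sigma(v)=\mathbf i^e\prod\sigma(u)$, where $u$ ranges over the steps of $v$.
- A *round* is a concatenation $w=v_1\cdots v_D$ of $D$ stages. We put $p(w)=\prod_sp(v_s)$, and we define the point $z(w)$ by
$$z(w)^\kappa=\prod_s\sigma(v_s)^{\langle\kappa,b_s\rangle}\qquad(\kappa\in\mathbb Z^N).$$

For a negative instance, let $P(w)=p(w)G(z(w))/G_0$ on rounds. The target is the function $P^H(w_1\cdots w_H)=\prod_iP(w_i)$, extended by 0 to words of any other length.

**Lemma 3**
*For $\|\kappa\|_1\le2$ we have $\sum_wP(w)z(w)^\kappa=G_\kappa/G_0$. Also $0\le P\le N^2p$. The function $P^H$ is computed by an acyclic $A\in\mathrm{MA}_{\mathcal S}[\mathbb Q]$ with $N\le|A|\le N^C$, where $C$ is an absolute constant.*

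**Proof.** Suppose that a coordinate $\kappa_i$ is not divisible by 4. Summing over the first two letters of the stage whose vector $b_s$ is the $i$th unit vector gives $\sum_wp(w)z(w)^\kappa=0$. If $\|\kappa\|_1\le2$ and $G_{\kappa'}\ne0$, the coordinates of $\kappa+\kappa'$ lie in $[-3,3]$. So only $\kappa'=-\kappa$ contributes, which gives the first formula. The bounds on $P$ follow from those on $G$, and the case $\kappa=0$ shows that $P$ is a distribution.

If $G_\kappa\ne0$, then $|\langle\kappa,b_s\rangle|\le2$ for all $s$. So $p(w)z(w)^\kappa$ is computed by concatenating automata from Proposition 3(a) and automata for the two-letter prefixes. Take the linear combination of these automata, replace complex numbers by real $2\times2$ matrices, and concatenate $H$ copies. The result is acyclic and has size $H^{O(1)}$. Its size is at least $N$, since it generates words of length at least $N$. □

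Let $Q$ be a stochastic language. For a word $y$ made of $i\le H$ rounds, let $Q[y]$ be the total mass of its extensions to exactly $H$ rounds. If $i<H$ and $Q[y]>0$, then $Q_y(w)=Q[yw]/Q[y]$ is a distribution on rounds.

**Lemma 4**
*Fix $\epsilon<1$. If $N$ is large enough and $d(P^H,Q)\le\epsilon$, then $\|Q_y-P\|_1\le N^{-5}/2$ for some $y$.*

**Proof.** By the Cauchy–Schwarz inequality, two distributions satisfy $\sum\sqrt{PP'}\le1-\|P-P'\|_1^2/8$. Let $a_i=\sum_y\sqrt{P^i(y)Q[y]}$, where $y$ ranges over the words made of $i$ rounds. If the conclusion fails, then $a_{i+1}\le(1-N^{-10}/32)\,a_i$ for all $i<H$. As $a_0\le1$, we obtain $1-\epsilon\le a_H\le e^{-N^5/32}$, which is false for large $N$. □

### 4.3 From approximations to proofs

**Proposition 4**
*Let $\mathcal V$ be a verifier and let $\epsilon<1$. There is a nondeterministic algorithm which reads an instance of MAX-CUT and an integer $1\le k\le N$, and runs in time $(2^kN)^{O(1)}$. For large $N$, it accepts only negative instances, and it accepts every negative instance such that $\mathrm{cost}_{\mathcal V}(P^H,\epsilon)\le2^k$.*

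**Proof.**

1. *The guesses.* The algorithm guesses the following objects and checks the stated conditions:

   - a pair $(B,\xi)$ of size at most $2^k$ which is accepted by $\mathcal V$; we write $B=(\iota,(M_x),\tau)$ and $Q=P_B$;
   - a word $y$ made of fewer than $H$ rounds, with $Q[y]>0$;
   - tables $\sigma$ and $\psi$ on the steps, with entries of $H^{O(1)}$ bits, such that $|\sigma|=1$ and $0\le\psi\le1$;
   - a set $S\subseteq\Sigma^t$.

   Let $g=Q_y$. Then $g(w)=\alpha M_w\beta$, where $\alpha=\iota M_y/Q[y]$ and $\beta=(M_0+M_1)^l\tau$. Here $l$ is the number of letters remaining after $yw$.

2. *The tests.* For a block $u_1\cdots u_T$, let
$$\Psi(u_1\cdots u_T)=\prod_i1_{SS}(u_i)\cdot\Big(1-\prod_i(1-\psi(u_i))\Big)\in[0,1].$$
Extend $\Psi$ to stages and rounds by taking the product over their blocks. For an integer vector $\mathbf j\in[-H,H]^D$, let
$$\hat g(\mathbf j)=\sum_{w=v_1\cdots v_D}g(w)\Psi(w)\prod_s\sigma(v_s)^{j_s}.$$
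Write $\mathbf j(\kappa)=(\langle\kappa,b_s\rangle)_s$, so that $\hat g(\mathbf j(\kappa))=\sum_wg(w)\Psi(w)z(w)^\kappa$. The algorithm accepts iff $G_0\ge1/2$ and
$$|\hat g(\mathbf j(\kappa))-G_\kappa/G_0|\le N^{-5}\quad\text{whenever }\|\kappa\|_1\le2,\tag{2}$$
$$\sum_{\mathbf j\in[-H,H]^D\setminus[-2,2]^D}|\hat g(\mathbf j)|^2\le2^{-N^4}.\tag{3}$$

3. *Running time.* Let
$$X_j=\sum_{u\in SS}\sigma(u)^jM_u,\qquad X'_j=\sum_{u\in SS}(1-\psi(u))\sigma(u)^jM_u.$$
Summing over all stages $v$ gives
$$Y_j:=\sum_v\Psi(v)\sigma(v)^jM_v=\Big(\sum_{e\in\Sigma^2}\mathbf i^{ej}M_e\Big)\big((X_j)^T-(X'_j)^T\big)^{N^4},$$
where the exponent $T$ denotes a power. We have $\hat g(\mathbf j)=\alpha Y_{j_1}\cdots Y_{j_D}\beta$. For any interval $I$ of integers,
$$\sum_{\mathbf j\in I^D}|\hat g(\mathbf j)|^2=(\alpha\otimes\alpha)\Big(\sum_{j\in I}Y_j\otimes\overline{Y_j}\Big)^D(\beta\otimes\beta).$$
There are $4^t=(2^kN)^{O(1)}$ steps, and all exponents are polynomial in $N$. Hence (2) and (3) can be tested in exact arithmetic within the announced time.

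4. *Soundness.* Suppose that the algorithm accepts and that $\zeta\in\{-1,1\}^N$ defines a cut with at least $\lambda$ edges. Then $G(\zeta)\le-1/2$. Let $J=N^3$. The Fejér kernel
$$\Phi(z)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)z^j=\frac1J\,|1+z+\dots+z^{J-1}|^2$$
is nonnegative on the unit circle. Since $\mathcal V$ has accepted, $g\ge0$. Therefore
$$0\le\sum_wg(w)\Psi(w)\prod_i\Phi(\zeta_iz_i(w))=\sum_{\|\kappa\|_\infty<J}\Phi_\kappa\,\zeta^\kappa\,\hat g(\mathbf j(\kappa)),$$
where $\Phi_\kappa=\prod_i(1-|\kappa_i|/J)\in[0,1]$. All the $\mathbf j(\kappa)$ lie in $[-H,H]^D$, because $3J\le H$.

   If $\|\kappa\|_1\ge3$, the signs of the three coordinates of $\kappa$ of largest modulus give a vector $b_s$ with $\langle\kappa,b_s\rangle\ge3$. Then (3) gives $|\hat g(\mathbf j(\kappa))|\le2^{-N^4/2}$. There are at most $3N^2$ other vectors $\kappa$, and (2) applies to them. Multiplying by $G_0\in[1/2,N^2]$, we get
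$$0\le\sum_\kappa\Phi_\kappa G_\kappa\zeta^\kappa+N^2\big(3N^{-3}+(2J)^N2^{-N^4/2}\big).$$
The second term tends to 0. The first equals
$$G_0+\frac12\Big(1-\frac1J\Big)^2\sum_{\{i,i'\}\in E}\zeta_i\zeta_{i'}\le G(\zeta)+\frac{|E|}J\le-\frac12+\frac1N.$$
This is a contradiction for large $N$.

5. *Completeness: test (2).* Let the instance be negative, so that $G_0\ge1/2$. Let $(B,\xi)$ witness $\mathrm{cost}_{\mathcal V}(P^H,\epsilon)\le2^k$. Take $y$ from Lemma 4, and take $\sigma$, $\psi$ and $S$ from Proposition 3.

   Under $p$, the steps are independent. By Proposition 3(b) and the size of $S$, the mean of $1-\Psi$ on one block is at most
$$\frac{2T}{HT}+\Big(1-\frac HT\Big)^T\le\frac3H.$$
A round has at most $2N^7$ blocks, and $P\le N^2p$. So $\sum_wP(w)(1-\Psi(w))\le6N^{-6}$. It follows that
$$\|g\Psi-P\|_1\le N^{-5}/2+6N^{-6}\le N^{-5}.$$
Lemma 3 now gives (2).

6. *Completeness: test (3).* Let $3\le|j|\le H$. We have
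$$(X_j)^T-(X'_j)^T=\sum_{i=0}^{T-1}(X'_j)^i\,(X_j-X'_j)\,(X_j)^{T-1-i}.$$
The matrices $X_j$ and $X'_j$ are combinations of the $M_u$ with coefficients of modulus at most 1. By Proposition 3(c), their difference is such a combination with coefficients of modulus at most $1/(2T)$. So the left-hand side is a combination of the matrices of blocks, with coefficients of modulus at most $1/2$.

   Hence $Y_j$ is a combination of the matrices of stages, with coefficients of modulus at most $2^{-N^4}$. For $|j|\le2$, the definition of $Y_j$ gives coefficients of modulus at most 1. For every $\mathbf j$ occurring in (3), we conclude that
$$|\hat g(\mathbf j)|\le2^{-N^4}\sum_w|\alpha M_w\beta|=2^{-N^4}.$$
There are at most $(2H+1)^D\le2^{N^4}$ such vectors, so (3) holds. □

We can now state the main result.

**Theorem 2**
*The following statements are equivalent.*

1. *NP = coNP.*
2. *There is a verifier $\mathcal V$ such that, for all $A\in\mathrm{MA}_{\mathcal S}[\mathbb Q]$ and all $0<\epsilon<1$, $\mathrm{cost}_{\mathcal V}(P_A,\epsilon)$ is bounded by a fixed polynomial in $|A|$, $\ell(A)$ and $1/\epsilon$.*
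3. *There are a verifier $\mathcal V$ and a constant $\epsilon<1$ such that, for all acyclic $A\in\mathrm{MA}_{\mathcal S}[\mathbb Q]$, $\mathrm{cost}_{\mathcal V}(P_A,\epsilon)$ is bounded by a fixed polynomial in $|A|$.*

**Proof.** Assume 1. The total mass of an acyclic MA is computable in polynomial time, and any word of negative value is shorter than its number of states. So the acyclic elements of $\mathrm{MA}_{\mathcal S}[\mathbb Q]$ form a set in coNP, hence in NP. Let $\mathcal V$ be a verifier with polynomial certificates for this set.

Given $A$ and $\epsilon$, let $l=\lceil\ell(A)/\epsilon\rceil$. The words longer than $l$ have total mass at most $\epsilon$. Take the product of $A$ with a counter up to $l$, and normalize it. This gives an acyclic stochastic MA of polynomial size within distance $\epsilon$ of $P_A$. So 2 holds.

Statement 2 implies 3, since $\ell(A)\le|A|$ for acyclic $A$.

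Assume 3. By Lemma 3, the targets $P^H$ have cost at most $N^{C'}$, for a constant $C'$ which does not depend on $k\le N$. Apply Proposition 4 with $k=\lceil C'\log_2N\rceil$. It places the negative instances of MAX-CUT in NP, so NP = coNP. □

Let $\mathrm{NSUBEXP}=\bigcap_{\gamma>0}\mathrm{NTIME}(2^{n^\gamma})$.

**Theorem 3**
*Suppose that $\mathrm{coNP}\not\subseteq\mathrm{NSUBEXP}$. There is $\gamma>0$ such that, for every verifier $\mathcal V$ and every $\epsilon<1$, infinitely many acyclic $A\in\mathrm{MA}_{\mathcal S}[\mathbb Q]$ satisfy $\mathrm{cost}_{\mathcal V}(P_A,\epsilon)>2^{|A|^\gamma}$.*

**Proof.** By coNP-completeness, there is a rational $\gamma_0\in(0,1)$ such that the negative instances of MAX-CUT cannot be recognized in nondeterministic time $2^{O(N^{\gamma_0})}$. Let $\gamma=\gamma_0/C$, with $C$ as in Lemma 3.

Suppose that the conclusion fails for some $\mathcal V$ and $\epsilon$. Then, for large $N$, the targets $P^H$ have cost at most $2^{N^{\gamma_0}}$. Proposition 4 with $k=\lceil N^{\gamma_0}\rceil$ gives a contradiction. □

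Theorem 3 is optimal up to the value of $\gamma$. Indeed, an acyclic stochastic MA is equivalent to a prefix-tree PFA of size $2^{O(|A|)}$.

**Corollary 1**
*Suppose that NP ≠ coNP, and let $\epsilon<1$. For every safe learner there is an acyclic target $A\in\mathrm{MA}_{\mathcal S}[\mathbb Q]$ such that, on the bound $n=|A|$, no sequence of answers and coin tosses leads to an output within distance $\epsilon$ of $P_A$.*

**Proof.** A safe learner defines a verifier. The certificate consists of $n$ in unary, the answers and the coin tosses. The verifier replays the run and checks that its output is $B$. If no target as in the statement existed, this verifier would satisfy condition 3 of Theorem 2. □

## 5 Conclusion

The undecidability of stochasticity, and the extra expressive power of MA over PFA, are confined to a null set of parameters. Nevertheless, the doubt expressed in [1] is justified for approximate learning too. Unless NP = coNP, no family of MA can be both stochastic by construction and rich enough to approximate all stochastic MA in polynomial size. The hypothesis cannot be weakened, since it is equivalent to the conclusion. The obstruction does not depend on the learning model, and it persists with a teacher who knows the target.

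A general and efficient learner must therefore either give up the guarantee that its output is always stochastic, or use hypotheses which are not MA, as in [15]. Our argument does not cover targets that are promised to have a small PFA. For these, short certified approximations exist trivially, and the remaining question is whether a safe learner can find one with queries in polynomial time.

## References

1. Denis, F., Esposito, Y.: Identification in the limit of Probabilistic Non Deterministic Automata and Undecidable problem for Multiplicity Automata. See also: Learning classes of probabilistic automata. In: COLT (2004)
2. Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. Journal of the ACM **47** (2000)
3. Denis, F., Esposito, Y., Habrard, A.: Learning rational stochastic languages. In: COLT (2006)
4. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. Journal of Computer and System Sciences **78** (2012)
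5. Zhao, H., Poupart, P.: A sober look at spectral learning. arXiv:1406.4631 (2014)
6. Zhao, M.-J., Jaeger, H.: Norm-observable operator models. Neural Computation **22** (2010)
7. Bailly, R.: Quadratic weighted automata: spectral algorithm and likelihood maximization. In: ACML (2011)
8. Adhikary, S., Srinivasan, S., Gordon, G., Boots, B.: Expressiveness and learning of hidden quantum Markov models. arXiv:1912.02098 (2019)
9. Glasser, I., Sweke, R., Pancotti, N., Eisert, J., Cirac, J.I.: Expressive power of tensor-network factorizations for probabilistic modeling. In: NeurIPS (2019)
10. De las Cuevas, G., Cubitt, T.S., Cirac, J.I., Wolf, M.M., Pérez-García, D.: Fundamental limitations in the purifications of tensor networks. Journal of Mathematical Physics **57** (2016)
11. Fanizza, M., Lumbreras, J., Winter, A.: Quantum theory in finite dimension cannot explain every general process with finite memory. Communications in Mathematical Physics **405** (2024)
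12. Kliesch, M., Gross, D., Eisert, J.: Matrix-product operators and states: NP-hardness and undecidability. Physical Review Letters **113** (2014)
13. Li, C., Tao, Z., Cong, Y., Xu, J., Zhao, Q.: On the approximation complexity of matrix product operator (MPO) Born machines. arXiv:2605.11471 (2026)
14. Kakade, S.M., Krishnamurthy, A., Mahajan, G., Zhang, C.: Learning hidden Markov models using conditional samples. arXiv:2302.14753 (2023)
15. Liu, A., Moitra, A.: Model stealing for any low-rank language model. arXiv:2411.07536 (2024)
16. Heller, A.: On stochastic processes derived from Markov chains. Annals of Mathematical Statistics **36** (1965)
17. Anderson, B.D.O.: The realization problem for hidden Markov models. Mathematics of Control, Signals, and Systems **12** (1999)
18. Soittola, M.: Positive rational sequences. Theoretical Computer Science **2** (1976)
19. Cook, S.A., Reckhow, R.A.: The relative efficiency of propositional proof systems. Journal of Symbolic Logic **44** (1979)
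20. Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics **67** (2003)
21. Sherstov, A.A.: The pattern matrix method. SIAM Journal on Computing **40** (2011)
22. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015)
23. Guth Jarkovský, J., Molnár, A., Schuch, N., Cirac, J.I.: Efficient description of many-body systems with matrix product density operators. arXiv:2003.12418 (2020)
24. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
25. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science **1** (1976)
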